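\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\st}{\text{s.t.}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Safe Feature Elimination at a Duality Gap Independent of the Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Folberth and Becker showed that safe feature elimination removes all zero features from a non-negativity constrained convex problem once the duality gap is small enough, provided strict complementarity holds.
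The required gap is set by a dual margin, which can be arbitrarily small for ill-conditioned dictionaries.
We give a safe rule, based on linear programming, whose threshold does not involve this margin.
When the data contain Gaussian noise, we obtain an explicit gap at which the rule eliminates all zero features with high probability \emph{for every} $m\times n$ dictionary.
No assumption is made on rank, conditioning, strict dual feasibility or strict complementarity.
For non-negative least-squares (NNLS) with noise level $\sigma$ and fixed $m\ge3$, this gap has order $\sigma^2n^{-2\lfloor (m-1)/2\rfloor}$, and we prove a matching bound for every safe rule that works from a primal-dual pair and its gap.
The rule also certifies that each remaining feature is used by a solution, and so decides whether an NNLS solution is unique.
\end{abstract}

\section{Introduction}

Safe feature elimination uses an approximate solution of an optimization problem to prove that certain coordinates of the exact solution vanish.
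It was introduced for the lasso by El Ghaoui et al.\ \cite{EVR}.
Most current rules follow Fercoq et al.\ \cite{FGS}: the duality gap of a feasible pair gives a ball containing the dual optimal point $\nu^*$, and a feature is discarded if its dual constraint is slack on the whole ball.

Folberth and Becker \cite{FB} developed this approach for minimizing $f(Ax)$ over $x\ge0$, where $f$ is convex with $L$-Lipschitz gradient.
Their main result (Theorem 5.1 and Corollary 5.2 of \cite{FB}) assumes strict complementarity.
It says that the ball test removes all zero features once the gap $\epsilon$ is below a threshold of order $\delta^2/L$, where
\[
\delta=\min\bigl\{\ip{a_i}{\nu^*}/\|a_i\| \,:\, \ip{a_i}{\nu^*}>0\bigr\}
\]
is the dual margin of the columns $a_i$ of $A$.
It also says that a line search toward a strictly dual feasible point eventually achieves such a gap.
They point out that the accuracy needed is not known in advance.
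Since then, Ndiaye et al.\ \cite{NFS} have bounded the identification time in terms of the margin, Dantas et al.\ \cite{DSF} have treated box constraints, and Tran et al.\ \cite{RYU} have found a smaller ball, the RYU ball, which unifies the earlier constructions.
The margin governs all of these guarantees.
For a coherent dictionary it can be tiny even when the set of zero features is very stable.
We will see that no positive gap makes these ball tests succeed for all $3\times3$ dictionaries.

In this paper we replace the margin by a quantity $d$, the \emph{depth}, which for NNLS is the distance from the data to the nearest change in the set of zero features.
For $\mu$-strongly convex $f$, our rule eliminates all zero features when $\epsilon<\mu d^2/32$ if the solution is unique, and when $\epsilon<\mu d^2/(50m)$ in general (Theorem \ref{thm:det}).
Unlike the margin, the depth can be bounded without looking at the dictionary.
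Our main result, Theorem \ref{thm:main}, does this for noisy data.
For NNLS with $n\ge m$ and noise level $\sigma$ it says that for every $A$, with probability at least $1-\alpha$, every pair with gap
\[
\epsilon\le\frac{\alpha^2\sigma^2}{72\,mN^2},\qquad N=m2^m\binom{n}{\lfloor (m-1)/2\rfloor},
\]
eliminates all zero features.
The exponent of $n$ comes from the upper bound theorem for polytopes, and Theorem \ref{thm:lower} shows that it cannot be improved.
A threshold independent of $A$ also holds for the whole class of losses in \cite{FB}, if $2m$ further dual points and a bound on $\|Ax^*\|$ are supplied.

The gain is in the accuracy required, and it has a price.
Our rule solves a linear program (LP) in exact arithmetic, whereas the ball test costs about one gradient evaluation.
We show that any rule with a threshold in terms of the depth must be able to solve LPs.

Several of our tools are borrowed.
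The partition of space that defines the depth is Robinson's normal manifold \cite{Rob}, and its role in identifying active constraints goes back to Burke and Mor\'e \cite{BM}.
Our LP is a polyhedral form of the Br{\o}ndsted--Rockafellar argument \cite{BR}.
Exact solutions of nearby problems are also used by Dadush et al.\ \cite{DNV}, at an accuracy set by a condition number of the matrix, and safe tests for non-zero coordinates appear in \cite{GHE}.
The closest probabilistic result we know is Spielman and Teng's analysis of termination for interior-point methods \cite{ST}, in which the matrix is perturbed as well.
We keep the matrix fixed and condition on all but one direction of the noise, as in isolation lemmas \cite{BV}.

Section \ref{sec:prelim} fixes notation.
Section \ref{sec:face} defines the depth and gives a safe test for a candidate set of features, and Section \ref{sec:lp} shows how to find the candidate.
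Section \ref{sec:when} proves the thresholds and Section \ref{sec:lower} proves that they are sharp.
Section \ref{sec:nnls} treats NNLS uniqueness and compares our rule with the ball tests on a small example.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $f^*$ for the convex conjugate, and $A_E$ for the columns of $A$ indexed by $E$.
The problem is
\begin{equation}
\label{eq:primal}
\begin{array}{lll}
p^*=&\min_x & f(Ax)\\
&\st & x\ge0.
\end{array}
\end{equation}
Our standing assumptions are:
\begin{itemize}
\item $f:\reals^m\to\reals$ is convex and has $L$-Lipschitz gradient, with $L>0$;
\item $A$ is any real $m\times n$ matrix;
\item problem \eqref{eq:primal} has a solution.
\end{itemize}
NNLS is the case $f(z)=\frac12\|z-b\|^2$.
A \emph{zero feature} is an index $i$ such that $x_i^*=0$ in every solution $x^*$.

Let $K=\{Ax: x\ge0\}$, with dual cone $K^*=\{\nu: A^T\nu\ge0\}$.
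The dual problem maximizes $g(\nu)=-f^*(\nu)$ over $K^*$.
We use the following standard facts \cite{Beck,FB}.
Since $f$ is finite everywhere, the primal and dual values agree, and the dual value is attained when it is finite.
The dual optimal point $\nu^*$ is unique, and for every solution $x^*$ the point $z^*=Ax^*$ satisfies
\begin{equation}
\label{eq:kkt}
\nu^*=\nabla f(z^*),\qquad z^*\in K,\qquad \nu^*\in K^*,\qquad \ip{z^*}{\nu^*}=0.
\end{equation}
Thus every solution is supported in $E^*=\{i:\ip{a_i}{\nu^*}=0\}$.
A solution is \emph{strictly complementary} if its support is all of $E^*$.
For all $z,z'$ we have
\begin{equation}
\label{eq:smooth}
f(z)\ge f(z')+\ip{\nabla f(z')}{z-z'}+\tfrac1{2L}\|\nabla f(z)-\nabla f(z')\|^2 .
\end{equation}

A \emph{pair with gap} $\epsilon>0$ consists of $\hat x\ge0$ and $\hat\nu\in K^*$ with $f(\hat z)-g(\hat\nu)\le\epsilon$, where $\hat z=A\hat x$.
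Strong concavity of $g$ and the Fenchel--Young inequality give, respectively,
\begin{equation}
\label{eq:gap}
\|\hat\nu-\nu^*\|\le\sqrt{2L\epsilon},\qquad \ip{\hat\nu}{\hat z}\le\epsilon .
\end{equation}
The ball test of \cite{FB} uses the first bound: it eliminates $i$ if $\ip{a_i}{\hat\nu}>\sqrt{2L\epsilon}\,\|a_i\|$.

\section{Safe Elimination by a Face Test}
\label{sec:face}

We will locate $z^*$ and $\nu^*$ together.
Let $P_K$ be the projection onto $K$.
By Moreau's decomposition, $z=P_Kw$ if and only if $z\in K$, $z-w\in K^*$ and $\ip{z}{z-w}=0$.
Define
\[
T(w)=\{i:\ip{a_i}{P_Kw-w}=0\},\qquad w^*=z^*-\nu^*/L,\qquad \hat w=\hat z-\hat\nu/L .
\]
By \eqref{eq:kkt}, $P_Kw^*=z^*$ and $T(w^*)=E^*$.
For NNLS we have $L=1$ and $w^*=b$.

\subsection{The Depth of a Solution}

For an index set $E$, let $V_E$ and $F_E$ be the span and the conic hull of the columns of $A_E$, and let $P_E$ be the orthogonal projection onto $V_E$.
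Call $E$ \emph{closed} if $a_i\notin V_E$ for all $i\notin E$.
Every set of the form $\{i:\ip{a_i}{\nu}=0\}$ is closed.
For closed $E$ and $i\notin E$, let $u_i$ be the unit vector in the direction of $a_i-P_Ea_i$.
Define
\[
d_E^{P}(w)=\dist(P_Ew,\,V_E\setminus F_E),\qquad
d_E^{D}(w)=\min_{i\notin E}\ip{u_i}{-w},\qquad
d_E=\min\{d_E^P,d_E^D\},
\]
where a distance to, or a minimum over, the empty set is $+\infty$.

\begin{lemma}
\label{lem:depth}
Let $E$ be closed.
\begin{enumerate}
\item[(a)] $d_E(w')\ge d_E(w)-\|w-w'\|$, and the set $\{w:d_E(w)>0\}$ is convex.
\item[(b)] If $d_E(w)>0$, then $P_Kw=P_Ew\in\ri F_E$ and $T(w)=E$.
\item[(c)] If $d_E(w^*)>0$ for some solution, then the zero features are exactly the indices outside $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $d_E^P$ and $d_E^D$ is $1$-Lipschitz or identically $+\infty$.
The function $d^D_E$ is concave, and $d_E^P(w)>0$ says that $P_Ew\in\ri F_E$.
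This gives (a).
For (b), the vector $v=P_Ew-w$ is orthogonal to $V_E$, and $\ip{a_i}{v}=\|a_i-P_Ea_i\|\ip{u_i}{-w}>0$ for $i\notin E$.
So $v\in K^*$, and Moreau's decomposition applies.
For (c), part (b) gives $E=E^*$ and $z^*\in\ri F_E=\{A_Ey:y>0\}$.
Hence some solution has support $E$, and all solutions are supported in $E$.
\end{proof}

The \emph{depth} of a solution $x^*$ is $d=d_{E^*}(w^*)$.
Its dual part satisfies
\[
L\,d^D_{E^*}(w^*)=\min_{i\notin E^*}\frac{\ip{a_i}{\nu^*}}{\dist(a_i,V_{E^*})}\ \ge\ \delta>0 .
\]
Therefore $d>0$ exactly when $z^*$ is the image of a strictly complementary solution.
A column close to $V_{E^*}$ always has a small margin, because $\nu^*\perp V_{E^*}$.
The denominator above cancels this effect.

\subsection{Locating $Ax^*$}

Call $r$ a \emph{valid radius} for a pair with gap $\epsilon$ if $r\ge\sqrt{2\epsilon/L}$ and $\|\hat z-z^*\|\le r$ for every solution.
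By \eqref{eq:gap}, a valid radius satisfies
\begin{equation}
\label{eq:what}
\|\hat w-w^*\|\le2r .
\end{equation}
The next lemma gives two ways to compute one.
Strong convexity here refers to $f$ and not to $x\mapsto f(Ax)$, so every NNLS problem has $\mu=1$.

\begin{lemma}
\label{lem:radius}
\begin{enumerate}
\item[(a)] If $f$ is $\mu$-strongly convex, then $r=\sqrt{2\epsilon/\mu}$ is valid.
\item[(b)] Let $\theta>0$. For each of the $2m$ signed coordinate vectors $e$, let $\nu^e\in K^*$ and let
\[
\epsilon_e=f(\hat z)-\theta\ip{e}{\hat z}+f^*(\nu^e+\theta e)
\]
be the duality gap of $(\hat x,\nu^e)$ for the tilted loss $f-\theta\ip{e}{\cdot}$.
Then every $r$ that is at least $\sqrt{2\epsilon/L}$ and at least $\sqrt m\max_e\epsilon_e/\theta$ is valid.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have $\mu\le L$, and \eqref{eq:kkt} gives $\epsilon\ge f(\hat z)-f(z^*)\ge\ip{\nu^*}{\hat z}+\frac\mu2\|\hat z-z^*\|^2$ with $\ip{\nu^*}{\hat z}\ge0$.
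For (b),
\[
f(\hat z)\ge f(z^*)\ge\ip{\nu^e+\theta e}{z^*}-f^*(\nu^e+\theta e)\ge\theta\ip{e}{z^*}-f^*(\nu^e+\theta e).
\]
So $\theta\ip{e}{z^*-\hat z}\le\epsilon_e$ for every $e$, which bounds each coordinate of $z^*-\hat z$.
\end{proof}

\subsection{The Test}

Given a valid radius $r$, a closed set $E$ \emph{passes the face test} if $d_E^D(\hat w)>2r$ and the applicable condition below holds.
\begin{enumerate}
\item If $A_E$ has full column rank, we require $\ip{\rho}{\hat w}>2r\|\rho\|$ for each row $\rho$ of its pseudoinverse.
\item Otherwise we take an orthonormal basis $v_1,v_2,\ldots$ of $V_E$ and require $P_E\hat w\pm3\sqrt m\,r\,v_j\in F_E$ for all $j$ and both signs. This is a linear feasibility problem.
\end{enumerate}

\begin{lemma}
\label{lem:safe}
If $E$ passes the face test, then the zero features are exactly the indices outside $E$.
\end{lemma}

\begin{proof}
In the first case the rows $\rho$ are the inner facet normals of $F_E$ within $V_E$, so the condition is equivalent to $d_E^P(\hat w)>2r$.
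In the second case the convex hull of the tested points contains the ball in $V_E$ of radius $3r$ about $P_E\hat w$, so again $d_E^P(\hat w)>2r$.
By \eqref{eq:what} and Lemma \ref{lem:depth}(a), $d_E(w^*)>0$.
Now apply Lemma \ref{lem:depth}(c).
\end{proof}

\section{A Dual Linear Program}
\label{sec:lp}

The face test needs a candidate $E$.
Thresholding $A^T\hat\nu$ would bring the margin back, so we instead move to a nearby pair that is exactly complementary.

\subsection{Finding the Candidate Set}

Ben-Tal and Nemirovski \cite{BN} construct a polyhedral cone $U\subset\reals^m\times\reals$, described by $O(m)$ linear inequalities in $O(m)$ variables (some of them auxiliary), such that
\[
\{(y,t):\|y\|\le t\}\subseteq U\subseteq\{(y,t):\|y\|\le2t\}.
\]
The function $\gamma(y)=\min\{t:(y,t)\in U\}$ is then sublinear, and $\frac12\|y\|\le\gamma(y)\le\|y\|$.
For $v\in\reals^m$ and $\lambda>0$, consider
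\begin{equation}
\label{eq:lp}
\begin{array}{lll}
\Lambda=&\min_\nu & \ip{\nu}{\hat z}+\lambda\gamma(\nu-v)\\
&\st & A^T\nu\ge0 .
\end{array}
\end{equation}
This is an LP with $O(m)$ variables and $n+O(m)$ constraints.
It is feasible and both terms of its objective are non-negative, so it has a minimizer.

\begin{lemma}
\label{lem:lp}
Every minimizer $\tilde\nu$ of \eqref{eq:lp} satisfies $\ip{\tilde\nu}{\hat z}\le\Lambda$ and $\|\tilde\nu-v\|\le2\Lambda/\lambda$.
Moreover there is $\tilde z\in K$ with $\ip{\tilde z}{\tilde\nu}=0$ and $\|\tilde z-\hat z\|\le\lambda$.
\end{lemma}

\begin{proof}
The first two bounds hold because each term of the objective is at most $\Lambda$.
By optimality there is $\xi\in\partial\gamma(\tilde\nu-v)$ such that $\tilde z=\hat z+\lambda\xi$ satisfies $\ip{\tilde z}{\nu-\tilde\nu}\ge0$ for all $\nu\in K^*$.
Since $K^*$ is a cone, this means that $\ip{\tilde z}{\tilde\nu}=0$ and $\tilde z\in K^{**}=K$.
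Finally $\|\xi\|\le1$, because $\gamma$ is $1$-Lipschitz.
\end{proof}

We can now state the \emph{face rule}.
Its input is a pair with gap $\epsilon$ and a valid radius $r$.
\begin{enumerate}
\item Eliminate the features that pass the ball test. (The next two steps use the original matrix.)
\item Solve \eqref{eq:lp} with $v=\hat\nu$ and $\lambda=r$, and put $E=\{i:\ip{a_i}{\tilde\nu}=0\}$.
\item If $E$ passes the face test, eliminate every feature outside $E$ and report that no other feature is zero.
\end{enumerate}
We say that the rule \emph{succeeds} if $E$ passes.
The rule is always safe, by Lemma \ref{lem:safe}.
Step 1 ensures that it retains the guarantee of \cite{FB}.

\subsection{Finding $\hat\nu$ Without a Strictly Feasible Point}

The constructions of $\hat\nu$ in \cite{FB,DSF} need a point with $A^T\nu>0$, and the gap they produce depends on that point.
The LP \eqref{eq:lp}, centered at the gradient, gives a gap that is independent of $A$.

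\begin{lemma}
\label{lem:dual}
Let $f$ be $\mu$-strongly convex, let $\hat x\ge0$, and let $f(\hat z)-p^*\le\Delta$ with $\Delta>0$.
If $\hat\nu$ minimizes \eqref{eq:lp} with $v=\nabla f(\hat z)$ and $\lambda=\sqrt{2\Delta/L}$, then $(\hat x,\hat\nu)$ is a pair with gap $6L\Delta/\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt} and \eqref{eq:smooth}, $\ip{\nu^*}{\hat z}+\frac1{2L}\|v-\nu^*\|^2\le\Delta$.
Since $\nu^*$ is feasible for \eqref{eq:lp},
\[
\Lambda\le\ip{\nu^*}{\hat z}+\lambda\|v-\nu^*\|\le\Delta+L\lambda^2/2=2\Delta .
\]
Lemma \ref{lem:lp} gives $\ip{\hat\nu}{\hat z}\le2\Delta$ and $\|\hat\nu-v\|^2\le8L\Delta$.
Taking conjugates in $f(z)\ge f(\hat z)+\ip{v}{z-\hat z}+\frac\mu2\|z-\hat z\|^2$ yields
\[
f(\hat z)+f^*(\hat\nu)\le\ip{\hat\nu}{\hat z}+\tfrac1{2\mu}\|\hat\nu-v\|^2\le2\Delta+4L\Delta/\mu\le6L\Delta/\mu. \qedhere
\]
\end{proof}

An incorrect guess of $\Delta$ does not affect safety, since the gap of the resulting pair can be evaluated directly.

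\section{How Small Must the Duality Gap Be?}
\label{sec:when}

\subsection{A Threshold in Terms of the Depth}

We first give a deterministic threshold.
Its hypothesis $d>0$ holds for every strictly complementary solution.

\begin{theorem}
\label{thm:det}
Suppose that a solution has depth $d>0$, and let $r$ be a valid radius.
The face rule succeeds, and so eliminates all zero features, if $r<d/(5\sqrt m)$.
If the solution is unique, $r<d/4$ is enough.
For $\mu$-strongly convex $f$ and $r=\sqrt{2\epsilon/\mu}$, these conditions read
\[
\epsilon<\frac{\mu d^2}{50m}\qquad\text{and}\qquad\epsilon<\frac{\mu d^2}{32}.
\]
\end{theorem}

\begin{proof}
In both cases $4r<d$.
In step 2 the point $\hat\nu$ is feasible, so $\Lambda\le\ip{\hat\nu}{\hat z}\le\epsilon\le Lr^2/2$ by \eqref{eq:gap}.
Lemma \ref{lem:lp} gives $\|\tilde\nu-\hat\nu\|\le Lr$ and $\|\tilde z-\hat z\|\le r$.
Put $\tilde w=\tilde z-\tilde\nu/L$.
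Moreau's decomposition gives $P_K\tilde w=\tilde z$, so $T(\tilde w)=E$.
Also $\|\tilde w-\hat w\|\le2r$, and so $\|\tilde w-w^*\|\le4r<d$ by \eqref{eq:what}.
Parts (a) and (b) of Lemma \ref{lem:depth} give $T(\tilde w)=E^*$.
Hence $E=E^*$.

It remains to check that $E^*$ passes.
We have $d_{E^*}(\hat w)\ge d-2r>2r$, which suffices when $A_{E^*}$ has full column rank.
This is the case when the solution is unique, because a solution with support $E^*$ can be moved along any null vector of $A_{E^*}$.
In the general case $d^P_{E^*}(\hat w)\ge d-2r>3\sqrt m\,r$, so all the tested points lie in $F_{E^*}$.
\end{proof}

\subsection{A Threshold for Every Dictionary}

For the rest of this section the loss is
\begin{equation}
\label{eq:noise}
f(z)=\psi(z)-\ip{b}{z},\qquad b\sim\mathcal N(b_0,\sigma^2I_m),
\end{equation}
where $\psi$ is any convex function with $L$-Lipschitz gradient, $b_0$ is any vector and $\sigma>0$.
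Taking $\psi=\frac12\|\cdot\|^2$ gives NNLS with a noisy right-hand side, up to an additive constant.
The matrix is not random.
Our statements concern those $b$ for which \eqref{eq:primal} has a solution, which is every $b$ if $\psi$ is strongly convex.
Put
\begin{equation}
\label{eq:N}
N=m2^m\binom{n}{\lfloor(m-1)/2\rfloor},
\end{equation}
with $m$ replaced by $n$ in this formula if $n<m$.
An \emph{incidence} of $K$ is a pair $(G,F)$ of non-empty faces of $K$ such that $G$ is a facet of $F$. We allow $F=K$.

\begin{lemma}
\label{lem:count}
The cone $K$ has at most $N$ incidences.
At most $(n+1)^{s+1}$ of them have $\dim G\le s$.
\end{lemma}

\begin{proof}
A face $G$ is determined by $\dim G$ columns that span $\spn G$, and $F$ by one more column.
This gives the second claim.

A subspace has no incidences.
Otherwise, modulo its lineality space, $K$ is the cone over a polytope $Q$ with at most $n$ vertices and dimension $D\le\min\{m,n\}-1$.
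Faces of $K$ correspond to faces of $Q$, including the empty face.
If $D=0$ there is one incidence.
If $D\ge1$, triangulate the boundary of $Q$ without new vertices.
The upper bound theorem for spheres \cite{Sta} says that this triangulation has no more maximal simplices than the cyclic $D$-polytope on as many vertices has facets.
Their number $S$ is therefore at most $2\binom{n}{\lfloor D/2\rfloor}$.

At most $S$ incidences have $F=Q$.
For any other incidence, choose a simplex of full dimension in $G$.
It is a facet of a simplex of full dimension in $F$, and these two simplices determine $(G,F)$.
Each maximal simplex has $D$ vertices and so contains $D2^{D-1}$ such pairs.
The total is at most $(D2^{D-1}+1)S\le N$.
\end{proof}

Next we show that each incidence is unlikely to make the depth small, whatever the shape of its faces.

\begin{lemma}
\label{lem:anti}
Under \eqref{eq:noise}, for every $t>0$ the probability that some solution has depth at most $t$ is at most $NLt/\sigma$.
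\end{lemma}

\begin{proof}
For an incidence $(G,F)$, let $u$ be the unit vector in $\spn F$ that is orthogonal to $G$ and has $\ip{u}{z}\ge0$ on $F$.
Call $b$ \emph{bad} for $(G,F)$ if there is a point $z$ such that, with $\nu=\nabla\psi(z)-b$,
\begin{equation}
\label{eq:bad}
z\in\spn F,\qquad \nu\perp G,\qquad 0\le\ip{u}{z}\le t,\qquad 0\le\ip{u}{\nu}\le Lt .
\end{equation}

We claim that if a solution has depth at most $t$, then $(z^*,\nu^*)$ satisfies \eqref{eq:bad} for some incidence.
Write $E=E^*$, so that $F_E$ is the face of $K$ orthogonal to $\nu^*$ and $P_Ew^*=z^*$.
If $d_E^P(w^*)\le t$, take $F=F_E$ and let $G$ be the facet of $F$ whose span is nearest to $z^*$.
Then $\ip{u}{z^*}=d^P_E(w^*)$ and $\ip{u}{\nu^*}=0$.

Suppose instead that $d_E^D(w^*)\le t$.
The unit vectors $u_i$, $i\notin E$, generate the projection of $K$ onto $V_E^\perp$.
This cone is pointed, because $\ip{u_i}{\nu^*}>0$ for all $i\notin E$.
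Each $u_i$ is a non-negative combination of those $u_j$ that span extreme rays, and by the triangle inequality the coefficients sum to at least $1$.
So $\min_i\ip{u_i}{\nu^*}=L\,d_E^D(w^*)$ is attained at an extreme $u_j$.
The points of $K$ that project into this ray form a face $F$ with facet $G=F_E$ and with $u=u_j$.
Here $\ip{u}{z^*}=0$ and $0<\ip{u}{\nu^*}\le Lt$, which proves the claim.

Now fix an incidence.
Let $b,b'$ be bad, with witnesses $(z,\nu)$ and $(z',\nu')$, and suppose that $b-b'$ is a multiple of $u$.
The vector
\[
y=\nabla\psi(z)-\nabla\psi(z')=(\nu-\nu')+(b-b')
\]
is orthogonal to $G$, and $z-z'\in\spn G+\reals u$.
Adding \eqref{eq:smooth} to the same inequality with $z,z'$ exchanged gives
\[
\ip{u}{y}^2\le\|y\|^2\le L\ip{y}{z-z'}=L\ip{u}{y}\ip{u}{z-z'} .
\]
Hence $|\ip{u}{y}|\le Lt$, and $\|b-b'\|\le|\ip{u}{y}|+|\ip{u}{\nu-\nu'}|\le2Lt$.
So the bad set, which is $\sigma$-compact, meets each line parallel to $u$ in a set of diameter at most $2Lt$.
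Conditioning on the component of $b$ orthogonal to $u$, we find that its probability is at most $2Lt/(\sigma\sqrt{2\pi})\le Lt/\sigma$.
A union bound and Lemma \ref{lem:count} complete the proof.
\end{proof}

Letting $t\to0$ shows that the depth is almost surely positive, so strict complementarity need not be assumed.
We arrive at the main result.

\begin{theorem}
\label{thm:main}
Let $A$ be any $m\times n$ matrix, let $f$ follow \eqref{eq:noise}, let $0<\alpha<1$, and put
\[
r_0=\frac{\alpha\sigma}{6\sqrt m\,NL}.
\]
With probability at least $1-\alpha$, the face rule succeeds, and so eliminates all zero features, for every pair and every valid radius $r\le r_0$.
If $\psi$ is $\mu$-strongly convex, then on the same event it succeeds
\begin{enumerate}
\item[(a)] for every pair with gap
\[
\epsilon\le\frac{\mu r_0^2}{2}=\frac{\mu\,\alpha^2\sigma^2}{72\,mN^2L^2};
\]
\item[(b)] for every $\hat x\ge0$ with $f(A\hat x)-p^*\le\Delta=\mu^2r_0^2/(12L)$, when $\hat\nu$ is computed as in Lemma \ref{lem:dual}.
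\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:anti}, with probability at least $1-\alpha$ every solution has depth $d>\alpha\sigma/(NL)=6\sqrt m\,r_0$.
Theorem \ref{thm:det} then applies to every valid $r\le r_0$.
Part (a) follows from Lemma \ref{lem:radius}(a), and part (b) from (a) and Lemma \ref{lem:dual}.
\end{proof}

The tolerance in (b) is known before the problem is solved, and any convergence rate for the primal objective turns it into an iteration count.

Sparse solutions allow a larger gap.
If the depth is positive and at most $s$ features are non-zero, then the incidence found in the proof of Lemma \ref{lem:anti} has $\dim G\le s$.
So if $N$ is replaced by $(n+1)^{s+1}$ in Theorem \ref{thm:main}, the probability that at most $s$ features are non-zero and the conclusion fails is still at most $\alpha$.

\subsection{Losses That Are Not Strongly Convex}

For a general loss the radius comes from Lemma \ref{lem:radius}(b).
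The accuracy that this requires is also independent of $A$.

\begin{corollary}
\label{cor:smooth}
In the setting of Theorem \ref{thm:main}, let $R>0$ and put
\[
\theta=\frac{\alpha\sigma}{m(1+2\sqrt m\,R/r_0)},\qquad
\epsilon_0=\min\Bigl\{\frac{Lr_0^2}{2},\ \frac{\theta r_0}{8\sqrt m}\Bigr\}.
\]
With probability at least $1-2\alpha$ the following holds.
If some solution has $\|Ax^*\|\le R$, then the $2m$ tilted problems have finite value.
If in addition $(\hat x,\hat\nu)$ has gap $\epsilon_0$ and each $\nu^e$ is $\epsilon_0$-optimal for its tilted dual problem, then Lemma \ref{lem:radius}(b) certifies the radius $r_0$ and the face rule succeeds.
\end{corollary}

\begin{proof}
Fix a coordinate vector $e$, write $b=b_\perp+\beta e$ with $b_\perp\perp e$, and condition on $b_\perp$.
The function
\[
\phi(\beta)=\sup_{z\in K}\ \ip{b_\perp+\beta e}{z}-\psi(z)
\]
is convex.
The original problem has value $-\phi(\beta)$, and those tilted by $\pm e$ have values $-\phi(\beta\pm\theta)$.
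Let $I$ be the interval of points at which $\phi$ has a subgradient in $[-R,R]$.
If a solution has $\|z^*\|\le R$, then $\beta\in I$, because $\ip{e}{z^*}$ is a subgradient.

For $\beta\in I$ put $H(\beta)=\phi(\beta+\theta)+\phi(\beta-\theta)-2\phi(\beta)\ge0$, and let $I'=\{\beta:\beta\pm\theta\in I\}$.
The set $I\setminus I'$ has length at most $2\theta$.
On $I'$ we have $H(\beta)=\int(\theta-|\beta-\tau|)_+\,d\phi'(\tau)$, where the measure $d\phi'$ has mass at most $2R$ on the interior of $I$.
Hence $\int_{I'}H\le2R\theta^2$.
By Markov's inequality, the set of $\beta\in I$ with $H(\beta)>\theta r_0/(2\sqrt m)$ has length at most
\[
2\theta+4\sqrt m\,R\theta/r_0=2\alpha\sigma/m ,
\]
and so has probability at most $\alpha/m$.
For every other $\beta\in I$ both tilted values are finite, and
\[
\epsilon_e+\epsilon_{-e}\le H(\beta)+4\epsilon_0\le\theta r_0/\sqrt m .
\]
Both gaps are non-negative, so each is at most $\theta r_0/\sqrt m$.
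Take a union bound over the $m$ coordinates and apply Theorem \ref{thm:main}.
\end{proof}

\section{Can Any Safe Rule Do Better?}
\label{sec:lower}

In this section we consider NNLS and rules whose input is $(A,\hat x,\hat\nu,\epsilon)$, with no limit on computation.
Such a rule is \emph{safe} if its assertions are true for every $b$ for which $(\hat x,\hat\nu)$ is a pair with gap $\epsilon$.
The ball and dome tests of \cite{FB} and the face rule are of this kind.
Some restriction on the input is needed, since a rule that is given $b$ and unlimited time can solve the problem outright.

For the right-hand side $b'$, the duality gap of a feasible pair is $\frac12\|\hat z-\hat\nu-b'\|^2+\ip{\hat z}{\hat\nu}$.
Consequently,
\begin{equation}
\label{eq:confuse}
\text{an optimal pair for $b$ has duality gap $\tfrac12\|b-b'\|^2$ for $b'$.}
\end{equation}

\subsection{A Single Problem}

For a unique solution, the threshold $d^2/32$ is within a factor $16$ of the best possible for determining the set of zero features.

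\begin{theorem}
\label{thm:instance}
Consider an NNLS problem of depth $d$, and give a safe rule an optimal pair together with any $\epsilon>d^2/2$.
If $d>0$, the rule cannot determine the set of zero features.
If $d=0$, there is a zero feature that it cannot eliminate.
\end{theorem}

\begin{proof}
Write $E=E^*$ and suppose that $d>0$.
Since $\sqrt{2\epsilon}>d$, some $b'$ within $\sqrt{2\epsilon}$ of $b$ has $P_Eb'\notin F_E$ or $d^D_E(b')<0$.
If $b'$ had the same zero features as $b$, then by averaging it would have a solution $x'$ with support $E$.
By \eqref{eq:kkt}, $Ax'-b'$ would be dual feasible and orthogonal to $V_E$.
This gives $P_Eb'=Ax'\in F_E$ and $d_E^D(b')\ge0$, a contradiction.
By \eqref{eq:confuse}, the rule's assertions must hold for both $b$ and $b'$.

If $d=0$, no solution has support $E$, so some $i\in E$ is a zero feature.
For $t>0$, increasing $x_i^*$ to $t$ gives a solution for $b+ta_i$.
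Apply \eqref{eq:confuse} with $t$ small.
\end{proof}

\subsection{The Worst Dictionary}

To match Theorem \ref{thm:main} we need a polytope with few facets and a planar projection with many evenly spaced vertices.
Amenta and Ziegler \cite{AZ} constructed polytopes with projections of the largest possible order, and Bach et al.\ \cite{BDHM} gave a construction that projects onto a polygon inscribed in a parabola.
We prove the version that we need.

\begin{lemma}
\label{lem:parabola}
For integers $q\ge3$ and $k\ge1$ there is a polytope $Q_k\subset\reals^{2k}$, defined by at most $k(2q-2)$ inequalities, whose projection onto the first two coordinates $(t,y)$ lies in $\{y\le t(1-t)\}$ and contains $(t,t(1-t))$ for every multiple $t$ of $q^{-k}$ in $[0,1]$.
\end{lemma}

\begin{proof}
Let
\[
W=\conv\Bigl\{\Bigl(\frac jq,\ \frac jq\Bigl(1-\frac jq\Bigr),\ j\bmod2\Bigr):j=0,\ldots,q\Bigr\}.
\]
This is a $3$-polytope with $q+1$ vertices, so it has at most $2q-2$ facets.
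Let $Q_1$ be its projection onto the first two coordinates, a polygon with $q+1\le2q-2$ edges.
Define
\[
Q_{k+1}=\{(t,y,t',y',\zeta):\ (t,\,y-y'/q^2,\,t')\in W,\ \ (t',y',\zeta)\in Q_k\}.
\]
A point $(t,v,t')\in W$ is a convex combination of vertices, so it is described by a random integer $J\in\{0,\ldots,q\}$ with $t=\mathbb EJ/q$, $t'=\Pr(J\text{ odd})$ and $t(1-t)-v=\Var(J)/q^2$.
Parity is a $1$-Lipschitz function on the integers, so
\[
\Var(J)\ge\Var(J\bmod2)=t'(1-t').
\]
By induction $y'\le t'(1-t')$, and therefore $y=v+y'/q^2\le t(1-t)$.

If $t$ is a multiple of $q^{-k-1}$, let $J$ be supported on two consecutive integers with mean $qt$.
Then the two variances are equal and $t'$ is a multiple of $q^{-k}$.
By induction we may take $y'=t'(1-t')$, which gives $y=t(1-t)$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $m\ge3$, $k=\lfloor(m-1)/2\rfloor$ and $q=\lfloor n/(2k)\rfloor$, and assume that $q\ge3$ and $q^k\ge24$.
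There is an $m\times n$ matrix $A$ with the following property.
For $b\sim\mathcal N(0,\sigma^2I_m)$, with probability more than $1/8$ the NNLS problem has a zero feature that no safe rule eliminates when given an optimal pair and
\[
\epsilon=648\,\sigma^2q^{-2k}.
\]
\end{theorem}

\begin{proof}
By scaling we take $\sigma=1$.
Since we may append a zero row and repeat columns, it is enough to use $2k+1$ rows and at most $2qk$ columns.
Put $M=q^k$.
For $h\ge0$ define
\[
C_h=\cone\{(1+v,\ 2\xi,\ 1-v,\ h\zeta)\ :\ (t,y,\zeta)\in Q_k,\ \xi=2t-1,\ v=1-4y\}.
\]
For $h>0$ this is an invertible linear image of the cone over $Q_k$.
So $C_h=\{\nu:A_h^T\nu\ge0\}$ for a matrix $A_h$ with at most $k(2q-2)+1$ columns.
The dual optimal point for $(A_h,b)$ is $\Pi_h(c)$, where $c=-b$ and $\Pi_h$ is the projection onto $C_h$.
On $Q_k$ we have $v\ge\xi^2\ge0$, and $\zeta$ is bounded.
So $C_h\to C_0$ uniformly on bounded sets as $h\to0$, and hence $\Pi_h\to\Pi_0$ pointwise.

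Write $c=(c_0,\bar c,c')\in\reals\times\reals^2\times\reals^{2k-2}$.
Since $v\ge\xi^2$, the cone $C_0$ lies in the circular cone $\{\|\bar c\|\le c_0,\ c'=0\}$.
By Lemma \ref{lem:parabola} it contains the rays through
\[
(1,\sin\vartheta_j,\cos\vartheta_j,0),\qquad \vartheta_j=2\arctan(2j/M-1),\quad j=0,\ldots,M .
\]
These angles run from $-\pi/2$ to $\pi/2$ in steps of at most $4/M$.
If $\bar c$ has angle $\vartheta_j$ and $|c_0|<\|\bar c\|$, then the projection of $c$ onto the circular cone is a non-zero point of the $j$th ray.
That point lies in $C_0$, so it equals $\Pi_0(c)$.

Let $\mathcal R$ be the rotation that increases the angle of $\bar c$ by $\varphi=12/M\le1/2$ and fixes $c_0$ and $c'$.
Let $\Omega$ be the event that
\[
|c_0|<0.9\|\bar c\|,\qquad \|\bar c\|\le3,\qquad\text{and the angle of $\bar c$ lies in }[-\pi/2,\ \pi/2-\varphi].
\]
The ratio $c_0/\|(c_0,\bar c)\|$ is uniform on $[-1,1]$, and the angle is uniform and independent of $(c_0,\|\bar c\|)$.
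Therefore
\[
\Pr(\Omega)\ge\Bigl(\frac{0.9}{\sqrt{1.81}}-e^{-9/2}\Bigr)\frac{\pi-1/2}{2\pi}>0.27 .
\]

Let $c\in\Omega$.
The segment from $c$ to $\mathcal Rc$ has length at most $36/M$.
It stays in the region $|c_0|<\|\bar c\|$, because $\cos(\varphi/2)>0.9$, and it passes through at least three of the angles $\vartheta_j$.
Three distinct extreme rays of a circular cone are linearly independent.
So the segment contains three points whose images under $\Pi_0$, and hence under $\Pi_h$ for all small $h$, are linearly independent.

On the other hand, suppose that $b$ and $\mathcal Rb$ have positive depth and the same zero features for $A_h$.
Then they have the same set $E^*$.
By parts (a) and (b) of Lemma \ref{lem:depth}, $\Pi_h$ agrees with a linear map on the segment, and its values there span at most two dimensions.

The depth is almost surely positive for each $h$.
Fatou's lemma along a sequence $h\to0$ now gives an $h$ for which, with probability more than $1/4$, the points $b$ and $\mathcal Rb$ are within $36/M$ of each other and have different zero features.
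Fix this $h$.
Let $B$ be the set of right-hand sides having a zero feature that is non-zero for some right-hand side within $36/M$.
We have shown that $\Pr(b\in B\text{ or }\mathcal Rb\in B)>1/4$.
As $b$ and $\mathcal Rb$ have the same distribution, $\Pr(b\in B)>1/8$.
Finally, apply \eqref{eq:confuse} with $\frac12(36/M)^2=648/M^2$.
\end{proof}

Let $\epsilon^*(m,n)$ be the supremum of the gaps at which some safe rule eliminates all zero features from every pair, with probability at least $9/10$, for every $A$ and every mean $b_0$.
We have $N\le m2^m(en/k)^k$, $m\le4k$ and $q\ge n/(4k)$.
So in the range of Theorem \ref{thm:lower}, Theorems \ref{thm:main} and \ref{thm:lower} give
\[
\sigma^2\Bigl(\frac{m}{Cn}\Bigr)^{2\lfloor(m-1)/2\rfloor}\ \le\ \epsilon^*(m,n)\ \le\ \sigma^2\Bigl(\frac{Cm}{n}\Bigr)^{2\lfloor(m-1)/2\rfloor}
\]
for an absolute constant $C$, and the face rule achieves the left-hand side.

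\section{Deciding NNLS Solution Uniqueness}
\label{sec:nnls}

In \cite{FB}, uniqueness is certified when the surviving columns are linearly independent, and the outcome is inconclusive otherwise.
A successful face test settles the question in both directions.
Indeed, for strictly convex $f$ the point $z^*$ is unique, so the solutions are the $x\ge0$ supported in $E$ with $Ax=z^*$.
One of them is positive on all of $E$.
Hence the solution is unique if and only if $A_E$ has full column rank, and for NNLS it is then the least-squares solution on $A_E$.
By Theorem \ref{thm:main}, this decision is reached with probability at least $1-\alpha$ at a gap independent of $A$.

\subsection{A Small Ill-Conditioned Example}

For $0<h<1$, consider NNLS with
\[
A=\begin{bmatrix}1&1&0\\0&1&1\\0&0&h\end{bmatrix},\qquad b=(b_1,b_2,-\beta),\qquad b_1>b_2>0,\quad\beta>0 .
\]
The unique solution is $x^*=(b_1-b_2,\,b_2,\,0)$, and $\nu^*=(0,0,\beta)$.
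The margin is less than $h\beta$, while the depth
\[
d=\min\{b_2,\ (b_1-b_2)/\sqrt2,\ \beta\}
\]
does not depend on $h$.

Take $\hat\nu=\nu^*$ and $\hat z=z^*+t(1,-1,0)$ with $h\beta\le t\le b_2$.
This pair is feasible and its duality gap is $\epsilon=t^2$.
The point $\nu=\beta(h,-h,1)$ is dual feasible and orthogonal to $a_3$, and
\[
\|\nu-\hat\nu\|^2+\|\nu-\nabla f(\hat z)\|^2=2h^2\beta^2+2(t-h\beta)^2\le2\epsilon .
\]
This inequality defines the RYU ball \cite{RYU}, which lies inside the ball of \cite{FB,DSF}.
So neither ball eliminates the third feature, even after it is intersected with all the dual constraints.

For $b=(2,1,-1)$, these tests can fail at gap $h^2$, whereas the face rule succeeds on every pair with $\epsilon<1/64$, for all $h$.
The conditions on $b$ are open, so small noise does not help the ball tests.
Letting $h\to0$ shows that they admit no analogue of Theorem \ref{thm:main}.

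\subsection{Why a Linear Program Is Needed}

The same flattening can hide an LP inside an NNLS problem.
Consider $\min\{c^Tx:Bx=u,\ x\ge0\}$ with $c\ge0$.
Let $\hat x$ be feasible, and suppose that there is a primal and dual non-degenerate optimal basis $E$, with multipliers $y$.
Put
\[
A=\begin{bmatrix}B\\hc^T\end{bmatrix},\qquad b=(u,-1),\qquad\hat\nu=(0,1).
\]
The duality gap of $(\hat x,\hat\nu)$ is $hc^T\hat x+\frac12(hc^T\hat x)^2$, which tends to $0$ with $h$.
The subspace $V_E$ is the hyperplane with normal $(-hy,1)$, and this normal has positive inner product with each non-basic column.
So $d^D_E(b)\to1$, and $d_E^P(b)$ tends to the distance from $u$ to the boundary of the cone generated by $B_E$, which is positive.
Thus any rule with a guarantee like that of Theorem \ref{thm:det} returns the optimal basis when $h$ is small, starting from an arbitrary feasible point.

For fixed $m$, the LP \eqref{eq:lp} takes $O(n)$ arithmetic operations \cite{Meg}.
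A recent preprint \cite{SPLP} announces a strongly polynomial algorithm for general LPs; none of our results relies on it.

\section{Conclusions}

The accuracy needed to eliminate all zero features safely is governed by the depth, and it need not deteriorate with the dual margin.
For noisy data this gives a threshold that holds for every dictionary, and for NNLS its dependence on the number of features is optimal among rules that see only a pair and its gap.
The worst-case threshold is exponentially small in $m$, so for large problems the instance bound of Theorem \ref{thm:det} and the bound for sparse solutions are the more useful ones.
Our analysis assumes exact arithmetic, and we have not tested the rule numerically.
Natural next steps are a floating-point version of the face test, and polynomial lower bounds on the depth for the convolutional dictionaries used in microscopy.

\begin{thebibliography}{99}

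\bibitem{AZ} N.~Amenta and G.~M. Ziegler, \emph{Deformed products and maximal shadows of polytopes}, Contemp. Math. 223 (1999).

\bibitem{BDHM} E.~Bach, Y.~Disser, S.~Huiberts and N.~Mosis, \emph{An unconditional lower bound for the active-set method in convex quadratic maximization}, preprint, 2025.

\bibitem{Beck} A.~Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.

\bibitem{BV} R.~Beier and B.~V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM J. Comput. 35 (2006).

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res. 26 (2001).

\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar, \emph{On the subdifferentiability of convex functions}, Proc. Amer. Math. Soc. 16 (1965).

\bibitem{BM} J.~V. Burke and J.~J. Mor\'e, \emph{On the identification of active constraints}, SIAM J. Numer. Anal. 25 (1988).

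\bibitem{DNV} D.~Dadush, B.~Natura and L.~A. V\'egh, \emph{Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers}, FOCS 2020; arXiv:2009.04942.

\bibitem{DSF} C.~F. Dantas, E.~Soubies and C.~F\'evotte, \emph{Accelerating non-negative and bounded-variable linear regression algorithms with safe screening}, arXiv:2202.07258.

\bibitem{EVR} L.~El Ghaoui, V.~Viallon and T.~Rabbani, \emph{Safe feature elimination in sparse supervised learning}, Pacific J. Optim. 8 (2012).

\bibitem{FGS} O.~Fercoq, A.~Gramfort and J.~Salmon, \emph{Mind the duality gap: safer rules for the Lasso}, ICML 2015; arXiv:1505.03410.

\bibitem{FB} J.~Folberth and S.~Becker, \emph{Safe feature elimination for non-negativity constrained convex optimization}, J. Optim. Theory Appl. 184 (2020); arXiv:1907.10831.

\bibitem{GHE} T.~Guyard, C.~Herzet and C.~Elvira, \emph{Screen \& relax: accelerating the resolution of Elastic-net by safe identification of the solution support}, ICASSP 2022.

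\bibitem{Meg} N.~Megiddo, \emph{Linear programming in linear time when the dimension is fixed}, J. ACM 31 (1984).

\bibitem{NFS} E.~Ndiaye, O.~Fercoq and J.~Salmon, \emph{Screening rules and its complexity for active set identification}, arXiv:2009.02709.

\bibitem{Rob} S.~M. Robinson, \emph{Normal maps induced by linear transformations}, Math. Oper. Res. 17 (1992).

\bibitem{ST} D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of interior-point algorithms: termination}, arXiv:cs/0301019.

\bibitem{Sta} R.~P. Stanley, \emph{The upper bound conjecture and Cohen--Macaulay rings}, Stud. Appl. Math. 54 (1975).

\bibitem{SPLP} \emph{Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations}, arXiv:2612.15390.

\bibitem{RYU} T.-L. Tran, C.~Elvira, H.-P. Dang and C.~Herzet, \emph{One to beat them all: ``RYU'' -- a unifying framework for the construction of safe balls}, Open J. Math. Optim. 6 (2025); arXiv:2312.00640.

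\end{thebibliography}

\end{document}
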